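# Sieved combinatorial generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitting and connectivity bound (SC-bound) estimates the probability of overfitting $Q_\varepsilon$ of empirical risk minimization by a sum of hypergeometric terms, one for each classifier. It is exact for some model sets, but it can exceed $Q_\varepsilon$ by a factor proportional to the number of classifiers. We subtract an explicit quadratic form from each term and obtain upper bounds $B_0\ge B_1\ge\dots$, none of which exceeds the SC-bound. For an arbitrary set of $N$ classifiers on $L$ objects we prove that $B_t\le(1+\eta)Q_\varepsilon+\theta$ as soon as $t$ is of order $\eta^{-2}\ln^6(NL/\theta)$. No assumption is made on the noise, on the size of the training sample, or on the structure of the set. The main tool is a relative anti-concentration inequality for monotone subsets of the Boolean cube.

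## 1 Introduction

The combinatorial theory of overfitting asks for the fraction of train/test partitions of a finite set of objects on which a learning algorithm overfits. The union bound of Vapnik and Chervonenkis (1971) usually overestimates this fraction heavily. Vorontsov, Ivahnenko, Botov, Reshetnyak and Tolstikhin (2011) reduced the loss by observing that a classifier can be learned only if certain objects fall into the training sample and certain others stay out of it. Their main result, the SC-bound, holds for every set of classifiers and is exact for monotonic lattices.

Related work follows two lines. *Exact* results cover special sets: model families (Vorontsov, 2010; Botov, 2011), lattices (Makhalova and Kuznetsov, 2017), and one-dimensional thresholds (Ishkina, 2018). *General* bounds compare each classifier with a source of the SC-graph (Vorontsov, Frey and Sokolov, 2013), group similar classifiers (Frey and Tolstikhin, 2014), or use localized transductive complexities (Tolstikhin et al., 2014; Yang, 2026). The known combinatorial bounds are loose already for thresholds (Ishkina, 2018; Ishkina and Vorontsov, 2021). To our knowledge, none of the general bounds is guaranteed to approach the true probability on every set of classifiers.

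In this work we refine the SC-bound so that it has such a guarantee. For each order $t\ge0$ we define a *sieved SC-bound* $B_t$ and prove that

$$Q_\varepsilon\le B_t\le\min\bigl\{B_{\rm SC},\ (1+\eta)Q_\varepsilon+\theta\bigr\}\qquad\text{for } t\ge C\eta^{-2}\ln^6(NL/\theta).$$

Here $Q_\varepsilon$ refers to pessimistic empirical risk minimization and $C$ is an absolute constant. Consequently, no upper bound valid for all empirical risk minimizers can improve on $B_t$ by more than the factor $1+\eta$ and the term $\theta$. For fixed $\eta$ and polynomially small $\theta$, the bound is computed exactly from the error matrix in quasi-polynomial time.

Several ideas are borrowed. The quadratic correction is Selberg's sieve (1947), whose probabilistic form is due to Gallot (1966) and Kounias (1968). Our choice of sieve follows Razborov's (2009) proof of Bazzi's theorem. The separate treatment of short and long linear constraints appears in (Servedio and Tan, 2017), and the use of random restrictions to bound Fourier tails comes from (Linial et al., 1993).

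The new ingredient is Lemma 3. Nazarov (2003) and O'Donnell, Servedio and Tan (2022) bound the boundary layer of a polytope in *absolute* terms. Such an error would be paid $N$ times in a sum over classifiers. For monotone sets, Lemma 3 bounds the layer *relative to the measure of the set*.

Section 2 fixes the notation, and section 3 recalls the bounds to be improved. Section 4 defines the sieved bound. Section 5 proves the main theorem. In section 6 two model sets show the limits of further improvement. Section 7 treats threshold conjunctive rules.

## 2 Definitions and notation

Let $\mathbb X$ be a set of $L$ objects and $A$ a set of $N\ge2$ classifiers with distinct binary error vectors $(I(a,x))_{x\in\mathbb X}$. Put $n(a,X)=\sum_{x\in X}I(a,x)$ and $n(a)=n(a,\mathbb X)$. We write $\rho(a,b)$ for the Hamming distance between error vectors and $b\le a$ for their coordinatewise order. Square brackets denote indicators. The letters $C,c$ stand for positive absolute constants whose values may change.

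**Permutational probability.** Fix $1\le\ell<L$ and $k=L-\ell$. Under $\mathsf P$, the training sample $X$ is uniform among the $\ell$-element subsets of $\mathbb X$, and $\bar X=\mathbb X\setminus X$. The discrepancy of $a$ is
$$\delta(a,X)=\tfrac1k n(a,\bar X)-\tfrac1\ell n(a,X).$$

Put $p=\ell/L$ and $\sigma=p(1-p)$. Under the auxiliary measure $\mathsf P_p$, the variables $\xi_x=[x\in X]$ are independent with mean $p$. Then $\ell$ is the most probable value of $|X|$, and conditioning on it gives $\mathsf P$. Hence
$$\mathsf E g\le(L+1)\,\mathsf E_p g\qquad\text{for every } g\ge0.\tag{1}$$

**Learning algorithm.** List the classifiers in a fixed order of non-increasing $n(a)$. *Pessimistic empirical risk minimization* (ERM) returns the first classifier $\mu X$ in the list that minimizes $n(a,X)$. For a fixed $\varepsilon$ put
$$W_a=\{X:\mu X=a,\ \delta(a,X)\ge\varepsilon\},\qquad Q_\varepsilon=\sum_{a\in A}\mathsf P(W_a).$$
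No empirical minimizer has a larger discrepancy than $\mu X$. Thus an upper bound on $Q_\varepsilon$ holds for every ERM algorithm.

Every $b\ne a$ is called a *rival* of $a$. Put $D_{ab}(X)=n(b,X)-n(a,X)$. The rival $b$ *beats* $a$ if $D_{ab}(X)<0$, or if $D_{ab}(X)=0$ and $b$ precedes $a$ in the list. Let $z_{ab}(X)$ be the indicator of this event. It is defined for all $X\subseteq\mathbb X$ and depends only on the $\rho(a,b)$ objects where $a$ and $b$ differ. We have $\mu X=a$ exactly when all $z_{ab}(X)$ vanish.

**Standard tools.** Besides the inequalities of Chernoff and Hoeffding, we use three known results.

- *Bernstein's inequality.* A sum $Z$ of independent centered variables in $[-1,1]$ with total variance $V$ satisfies $\Pr[|Z|\ge u]\le2\exp\bigl(-u^2/(2V+2u/3)\bigr)$.
- *Harris's inequality* (1960). Non-decreasing functions of independent bits have nonnegative covariance.
- *Håstad's switching lemma* (1986; see O'Donnell, 2014, §4.4). In a CNF formula of width at most $w$, independently leave each variable free with probability $q$ and otherwise set it to a fair random bit. The restricted function has decision tree depth at least $j$ with probability at most $(5qw)^j$.

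A decision tree of depth $j$ computes a polynomial of degree at most $j$.

## 3 SC-bound and one-rival bound

The *protective subset* $X_a$ consists of the objects $x$ such that $I(a,x)=0$ and some $b\in A$ differs from $a$ only at $x$. The *prohibitive subset* $X'_a$ consists of the objects $x$ such that $I(a,x)=1$ and $I(b,x)=0$ for some $b\le a$ in $A$. Put
$$S_a=\{X:\ X_a\subseteq X,\ X'_a\subseteq\bar X,\ \delta(a,X)\ge\varepsilon\}.$$
Let $H_L^{\ell,m}(z)=\sum_{s\le z}\binom ms\binom{L-m}{\ell-s}/\binom L\ell$ be the hypergeometric distribution function.

**Theorem 1 (SC-bound; Vorontsov et al., 2011, Lemma 7 and Theorem 9)** *For every $a\in A$ we have $W_a\subseteq S_a$. Hence, with $q=|X_a|$, $r=|X'_a|$ and $m=n(a)$,*
$$Q_\varepsilon\le B_{\rm SC}=\sum_{a\in A}\mathsf P(S_a)=\sum_{a\in A}\frac{\binom{L-q-r}{\ell-q}}{\binom L\ell}H_{L-q-r}^{\ell-q,\,m-r}\Bigl(\tfrac\ell L(m-\varepsilon k)\Bigr).$$

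The refinement of Vorontsov, Frey and Sokolov (2013) uses a necessary condition for $a$ not to be beaten by one chosen source of the SC-graph. The strongest bound of this kind is the *one-rival bound*
$$B_{\rm riv}=\sum_{a\in A}\min_{b\ne a}\mathsf P\bigl[X\in S_a,\ z_{ab}(X)=0\bigr]\le B_{\rm SC}.$$
Section 7 shows that even $B_{\rm riv}$ can be of order $N$ while $Q_\varepsilon$ is small.

## 4 The principle of sieving

The SC-bound loses accuracy on the samples in $S_a$ on which some rival beats $a$. We suppress these samples by a nonnegative weight that involves all rivals at once.

A *sieve of order $t$* for $a$ is a function
$$f(X)=\sum_{b\ne a}z_{ab}(X)f_b(X),$$
where each $f_b$ is a real polynomial of degree at most $t$ in the variables $\xi_x$. Define
$$B_t(a)=\min_f\mathsf E\,[X\in S_a]\bigl(1-f(X)\bigr)^2,\qquad B_t=\sum_{a\in A}B_t(a),$$
where the minimum is over all sieves of order $t$.

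To write this in closed form, let $\Gamma_a$ be the matrix indexed by the pairs $(b,Y)$ with $b\ne a$, $Y\subseteq\mathbb X$, $|Y|\le t$, whose entries are
$$\Gamma_a\bigl((b,Y),(b',Y')\bigr)=\mathsf P\bigl[X\in S_a,\ Y\cup Y'\subseteq X,\ z_{ab}(X)=z_{ab'}(X)=1\bigr].$$
Let $v_a$ be its diagonal, written as a column, and $\Gamma_a^+$ its pseudoinverse.

**Theorem 2 (sieved SC-bound)** *For every $t\ge0$,*
$$Q_\varepsilon\le B_t=B_{\rm SC}-\sum_{a\in A}v_a^{\top}\Gamma_a^+v_a,\qquad B_{t+1}\le B_t\le B_{\rm riv}\le B_{\rm SC}.$$
*The rational number $B_t$ can be computed in time polynomial in $N$ and $L^{t+1}$.*

**Proof:** Every sieve vanishes on $W_a$, and $W_a\subseteq S_a$. Hence $B_t(a)\ge\mathsf P(W_a)$. The space of sieves grows with $t$. It contains each $z_{ab}$, and $(1-z_{ab})^2=1-z_{ab}$. This proves the inequalities.

The sieves are the linear combinations of the binary functions $z_{ab}(X)[Y\subseteq X]$. In terms of the coefficient vector $\lambda$, the objective is $\mathsf P(S_a)-2\lambda^\top v_a+\lambda^\top\Gamma_a\lambda$. This is a least squares problem, and its minimum is $\mathsf P(S_a)-v_a^\top\Gamma_a^+v_a$.

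To compute an entry of $\Gamma_a$, place $X_a\cup Y\cup Y'$ in $X$ and $X'_a$ in $\bar X$. The entry is zero if these sets meet. Otherwise divide the remaining objects into eight groups according to the errors of $a,b,b'$. The event depends only on the numbers of training objects in the groups. So the entry, multiplied by $\binom L\ell$, is a sum of at most $(L+1)^8$ products of binomial coefficients. The matrix has at most $N(L+1)^t$ rows, and Gaussian elimination completes the computation. ∎

## 5 Tightness of the sieved SC-bound

We relax the condition $\mu X=a$ by allowing distant rivals to beat $a$ by a small margin. Lemma 4 shows that this changes the probability by a factor close to one. Lemma 6 shows that a sieve of low order removes almost everything outside the relaxed event.

**Boundary layer of a monotone set.** A set $K\subseteq\{0,1\}^n$ is *monotone* if $y\in K$ and $y\le y'$ imply $y'\in K$.

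**Lemma 3** *Let $\Lambda\ge1$ and $s>0$. Let $y$ be uniform on $\{0,1\}^n$, and let $K$ be monotone. Suppose that the functions*
$$\psi_b(y)=\psi_b(0)+\sum_ic_{bi}y_i,\qquad 0\le c_{bi}\le2,\quad b=1,\dots,m,\quad m\le e^\Lambda,$$
*are nonnegative on $K$, and that $\Lambda\le M_b\le s\|c_b\|_2$ for each $b$. Then the set $\partial K=\{y\in K:\psi_b(y)\le M_b\text{ for some }b\}$ satisfies*
$$\Pr(\partial K)\le Cs\Lambda^{3/2}\Pr(K)+(2m+1)e^{-\Lambda}.$$

**Proof:** We may assume $m\ge1$ and $s\le10^{-5}\Lambda^{-1/2}$, since otherwise the claim is trivial. Write $y^i$ for $y$ with the $i$-th bit flipped. We shall bound a sum over the edges of the cube from above by $\Pr(K)$ and from below by $\Pr(\partial K)$.

*Step 1: smoothing.* Let $\pi_0=10^{-4}/\Lambda$ and $\pi\in[\pi_0,2\pi_0]$. Obtain $y'$ from $y$ by flipping the bits independently with probability $\pi$, and put
$$F(y)=e^{-\Lambda}+\Pr[y'\in K\mid y].$$
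This function is non-decreasing in $y$. For fixed $y$, let $\gamma$ be the law of $y'$ reweighted by the density $(e^{-\Lambda}+[y'\in K])/F(y)$. This density is at most $e^{2\Lambda}$. Put $\gamma_i=\gamma\{y'_i\ne y_i\}$ and $R_i=F(y^i)/F(y)$. Conditioning on the $i$-th flip gives
$$R_i=\gamma_i\frac{1-\pi}\pi+(1-\gamma_i)\frac\pi{1-\pi}=1+\kappa(\gamma_i-\pi),\qquad \kappa=\frac{1-2\pi}{\pi(1-\pi)}\in\Bigl[\frac1{2\pi},\frac1\pi\Bigr].\tag{2}$$
Differentiating the law of the flips gives
$$\frac{\partial}{\partial\pi}\ln F(y)=\sum_i\frac{\gamma_i-\pi}{\pi(1-\pi)}=\frac1{1-2\pi}\sum_i(R_i-1).\tag{3}$$

If $y_i=0$, then $R_i\ge1$, so $\gamma_i\ge\pi$ and $R_i\le\gamma_i/\pi$. Therefore
$$\frac{(R_i-1)^2}{R_i}\le\frac{(\gamma_i-\pi)^2}{\pi\gamma_i}\le\frac2\pi\,\mathrm{kl}(\gamma_i\|\pi),$$
where $\mathrm{kl}$ is the relative entropy of Bernoulli laws. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. For $\gamma$ it is at most $2\Lambda$, by the bound on the density. Hence
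$$\sum_{i:\,y_i=0}\frac{(R_i-1)^2}{R_i}\le\frac{4\Lambda}\pi.\tag{4}$$

Give the edge $\{y,y^i\}$ the weight
$$h_i(y)=\frac{|F(y^i)-F(y)|}{\max\{F(y),F(y^i)\}}=|R_i-1|-[y_i=0]\frac{(R_i-1)^2}{R_i}.\tag{5}$$

*Step 2: a test function.* Consider the soft minimum and its weights,
$$\psi(y)=-\frac1\Lambda\ln\sum_be^{-\Lambda\psi_b(y)/M_b},\qquad \omega_b(y)=e^{\Lambda\psi(y)-\Lambda\psi_b(y)/M_b}.$$
The weights sum to one, and $\min_b\psi_b/M_b-1\le\psi\le\min_b\psi_b/M_b$. In particular, $\psi\ge-1$ on $K$ and $\psi\le1$ on $\partial K$.

Along the segment from $y$ to $y^i$, all exponents $-\Lambda\psi_b/M_b$ move in the same direction by at most $2$. So each weight stays at least $e^{-2}\omega_b(y)$. Integrating the derivative of $\psi$ along the segment gives
$$e^{-2}\sum_b\omega_b(y)\frac{c_{bi}}{M_b}\le|\psi(y^i)-\psi(y)|\le2.$$

Put $G(y)=[y\in K]\min\{\psi(y)+3,\,6\}$. This function is non-decreasing, does not depend on $\pi$, and takes values in $[2,6]$ on $K$. Let $y\in\partial K$. If $y^i\in K$, then $G=\psi+3$ at both $y$ and $y^i$. If $y^i\notin K$, then $|G(y^i)-G(y)|\ge2$. In both cases
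$$|G(y^i)-G(y)|\ge e^{-2}\sum_b\omega_b(y)\frac{c_{bi}}{M_b},\qquad y\in\partial K.\tag{6}$$

*Step 3: the upper estimate.* Put $\mathcal E=\mathsf E\sum_i|G(y^i)-G(y)|\,h_i(y)$. Each edge is counted twice, and $G$ is non-decreasing. Collecting the coefficient of each $G(y)$ and using (5), we get
$$\mathcal E=2\,\mathsf E\,G(y)\sum_i(2y_i-1)h_i(y)=2\,\mathsf E\,G(y)\Bigl(\sum_i(1-R_i)+\sum_{i:\,y_i=0}\frac{(R_i-1)^2}{R_i}\Bigr).$$
By (3) and (4),
$$\mathcal E\le2\Bigl|\frac{d}{d\pi}\mathsf E\,G\ln F\Bigr|+\frac{48\Lambda}{\pi}\Pr(K).$$
Since $-\Lambda\le\ln F\le\ln2$, the values of $\mathsf E\,G\ln F$ at $\pi_0$ and $2\pi_0$ differ by at most $12\Lambda\Pr(K)$. By the mean value theorem there is $\pi\in[\pi_0,2\pi_0]$ for which
$$\mathcal E\le72\Lambda\Pr(K)/\pi_0.\tag{7}$$
Fix this $\pi$.

*Step 4: the lower estimate.* Call $y\in\partial K$ *regular* if
$$\Pr[y'\in K\mid y]\ge e^{-\Lambda}\quad\text{and}\quad\Bigl|\sum_ic_{bi}(1-2y_i)\Bigr|\le\sqrt{2\Lambda}\,\|c_b\|_2\ \text{ for all } b.$$
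By Hoeffding's inequality, the second condition fails on a set of measure at most $2me^{-\Lambda}$. Let $E$ be the set of points of $K$ where the first fails. The noise operator is symmetric, has nonnegative eigenvalues $(1-2\pi)^j$, and fixes constants. Hence
$$\Pr(E)^2\le\Pr[y\in E,\ y'\in E]\le e^{-\Lambda}\Pr(E).$$
Thus the irregular points of $\partial K$ have measure at most $(2m+1)e^{-\Lambda}$.

Fix a regular $y$. The indices with $\psi_b(y)>3M_b$ have total weight $\omega$ at most $me^{-2\Lambda}\le1/2$. Take any other index $b$. Let $Z=\psi_b(y')$, and let $\tau=\|c_b\|_2\sqrt{\pi(1-\pi)}$ be its standard deviation given $y$. From $\|c_b\|_2\ge\Lambda/s$, regularity, and the bounds on $s$ and $\pi$,
$$\tau\ge512\Lambda,\qquad|\mathsf EZ|\le\bigl(3s+\pi\sqrt{2\Lambda}\bigr)\|c_b\|_2\le\tau/8.$$
The fourth central moment of $Z$ is at most $3\tau^4+4\tau^2\le4\tau^4$. Hölder's inequality gives $\mathsf E|Z-\mathsf EZ|\ge\tau/2$, and so $\mathsf E\max\{-Z,0\}\ge\tau/4-\tau/8=\tau/8$. Since $Z\ge0$ when $y'\in K$, Harris's inequality yields
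$$\mathsf E[Z\mid y'\in K]=\mathsf E[\max\{Z,0\}\mid y'\in K]\ge\mathsf E\max\{Z,0\}\ge\mathsf EZ+\tau/8.$$

The law $\gamma$ is a mixture of the law of $y'$ and of its law conditioned on $K$. By regularity, the second component has weight at least $1/2$. Using (2), we obtain
$$\sum_ic_{bi}|R_i-1|=\kappa\sum_ic_{bi}(1-2y_i)(\gamma_i-\pi)=\kappa\,(\mathsf E_\gamma Z-\mathsf EZ)\ge\frac{\tau}{32\pi}.$$
By (4) and (5),
$$\sum_ic_{bi}h_i(y)\ge\frac\tau{32\pi}-\frac{8\Lambda}\pi\ge\frac\tau{64\pi}\ge\frac{M_b}{65s\sqrt\pi}.$$
This holds for indices $b$ of total weight at least $1/2$. So (6) gives $\mathcal E\ge\Pr[y\text{ is regular}]/(1000s\sqrt\pi)$. Comparing with (7), we find that the regular points have measure at most $Cs\Lambda^{3/2}\Pr(K)$. ∎

**Near and far rivals.** Fix $a\in A$ and parameters $\Lambda\ge\max\{1,\ln N\}$ and $w\ge6\Lambda$. Call a quantity *negligible*, and denote it by $\mathrm{negl}$, if it is at most $C(NL)^Ce^{-c\Lambda}$. By (1), a nonnegative function with negligible mean under $\mathsf P_p$ has negligible mean under $\mathsf P$.

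A rival $b$ is *near* if $\sigma\rho(a,b)\le w$, and *far* otherwise. For a far rival put
$$M_b=\Lambda\sqrt{\sigma\rho(a,b)/w}\ \ge\Lambda.$$
Let $K_a$ be the family of all $X\subseteq\mathbb X$ such that no near rival beats $a$ and $D_{ab}(X)\ge-M_b$ for every far rival. Clearly $W_a\subseteq S_a\cap K_a$.

**Lemma 4** $\ \mathsf P(S_a\cap K_a)-\mathsf P(W_a)\le C\Lambda^{5/2}w^{-1/2}\,\mathsf P(S_a\cap K_a)+\mathrm{negl}$.

**Proof:** If $X\in(S_a\cap K_a)\setminus W_a$, then some far rival $b$ satisfies
$$-M_b\le D_{ab}(X)\le0.\tag{8}$$
Write $\rho=\rho(a,b)$, and call a far rival *balanced* if $|n(b)-n(a)|\le\rho/3$.

Let $b$ be far and not balanced. Under $\mathsf P_p$, the variable $D_{ab}$ has variance $\sigma\rho$ and mean of absolute value at least $p\rho/3\ge\sigma\rho/3$. Also $M_b\le\Lambda\sigma\rho/w\le\sigma\rho/6$. By Bernstein's inequality, (8) has probability at most $2e^{-c\sigma\rho}\le2e^{-c\Lambda}$. All such rivals together contribute a negligible amount.

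For the balanced rivals we cut the space of samples into cubes. Fix $\min\{n(a),L-n(a)\}$ disjoint pairs, each consisting of an object on which $a$ errs and an object on which it is correct. Call two samples equivalent if they differ by exchanges within pairs. Call a pair *split* if exactly one of its objects lies in $X$. An equivalence class is a Boolean cube whose coordinates are its split pairs, with $y_i=1$ when the correct object of pair $i$ lies in $X$. The measure $\mathsf P$ is uniform on each class.

Changing $y_i$ from $0$ to $1$ moves an error of $a$ out of $X$ and a correct object into $X$. This increases $\delta(a,X)$ and preserves the conditions $X_a\subseteq X$ and $X'_a\subseteq\bar X$. It increases each $D_{ab}$ by the number $c_{bi}\in\{0,1,2\}$ of objects of the pair on which $a$ and $b$ differ. Hence $S_a\cap K_a$ is monotone on every class.

Let $b$ be balanced. It differs from $a$ on at least $\rho/3$ errors of $a$ and on at least $\rho/3$ correct objects of $a$. The pairs cover all the errors or all the correct objects. So at least $\rho/3$ pairs contain an object on which $a$ and $b$ differ. Under $\mathsf P_p$ the pairs are split independently with probability $2\sigma$. By Chernoff's inequality and (1), outside classes of negligible total probability,
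$$\|c_b\|_2^2\ge\sigma\rho(a,b)/3\quad\text{for all balanced } b.$$
On each remaining class apply Lemma 3 to $S_a\cap K_a$, with $\psi_b=D_{ab}+M_b$ for the balanced rivals and $s=\Lambda\sqrt{3/w}$. Condition (8) implies $\psi_b\le M_b$. Averaging over the classes proves the lemma. ∎

**Construction of the sieve.** Let $X'$ be obtained from $X$ by resampling each $\xi_x$, independently with probability $1/w$, from the Bernoulli law with mean $p$. Put $\mathsf Tg(X)=\mathsf E[g(X')\mid X]$.

**Lemma 5** *Let $u$ be a conjunction of at most $N$ Boolean functions, each depending on at most $w/\sigma$ variables $\xi_x$. Let $g$ take values in $[0,1]$. If $t\ge1600w\Lambda$, then there is a polynomial $\varphi$ of degree at most $t$ such that $\mathsf E_p(u\,\mathsf Tg-\varphi)^2$ is negligible.*

**Proof:** Let $\hat h(Y)$ denote the coefficients of a function $h$ in the orthonormal basis $\prod_{x\in Y}\chi_x$ of $L_2(\mathsf P_p)$, where $\chi_x=(\xi_x-p)/\sqrt\sigma$. The operator $\mathsf T$ multiplies $\hat h(Y)$ by $(1-1/w)^{|Y|}$.

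Put $\alpha=1/(200w)$ and draw a restriction $\varrho$ in two stages. First, each variable is independently set to $1$ with probability $p^2$, set to $0$ with probability $(1-p)^2$, and kept with probability $2\sigma$. Second, each kept variable is left free with probability $2\alpha$ and otherwise set to a fair bit. Filling the free variables with fair bits produces the law $\mathsf P_p$. Let $\mathcal W_j(h_\varrho)$ be the squared $L_2$ distance from the restricted function to the polynomials of degree at most $j$, under the uniform measure on the free variables.

After the restriction, $\chi_x=\phi_x+\beta_xe_x$, where $e_x$ is a fair sign and $\beta_x=0$ unless $x$ is free. The pairs $(\phi_x,\beta_x)$ are independent, with $\mathsf E\phi_x=0$, $\mathsf E\beta_x^2=\alpha$ and $\mathsf E\phi_x^2=1-\alpha$. The coefficient of $\prod_{x\in J}e_x$ in $h_\varrho$ is
$$\sum_{Y\supseteq J}\hat h(Y)\prod_{x\in J}\beta_x\prod_{x\in Y\setminus J}\phi_x.$$
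The cross terms in its square have mean zero. Summing over $|J|>j$ gives
$$\mathsf E\,\mathcal W_j(h_\varrho)=\sum_Y\hat h(Y)^2\Pr[\mathrm{Bin}(|Y|,\alpha)>j].\tag{9}$$
Since $\Pr[\mathrm{Bin}(m,\alpha)>\Lambda]\le2^{-\Lambda}(1+\alpha)^m$ and $(1+\alpha)(1-1/w)^2\le1$, it follows that $\mathsf E\,\mathcal W_\Lambda((\mathsf Tg)_\varrho)\le2^{-\Lambda}$.

After the first stage, $u$ is a CNF of width at most $4w$, except with probability at most $Ne^{-2w/3}$ by Chernoff's inequality. By the switching lemma, $u_\varrho$ then has degree at most $\Lambda$, except with probability at most $5^{-\Lambda}$. In that case, since $|u_\varrho|\le1$, the function $h=u\,\mathsf Tg$ satisfies $\mathcal W_{2\Lambda}(h_\varrho)\le\mathcal W_\Lambda((\mathsf Tg)_\varrho)$. In all cases $\mathcal W_{2\Lambda}(h_\varrho)\le1$. Hence $\mathsf E\,\mathcal W_{2\Lambda}(h_\varrho)$ is negligible.

If $|Y|>t$, then $\alpha|Y|\ge8\Lambda$, and Chebyshev's inequality gives $\Pr[\mathrm{Bin}(|Y|,\alpha)>2\Lambda]\ge1/2$. By (9), $\sum_{|Y|>t}\hat h(Y)^2$ is negligible. Take for $\varphi$ the part of $h$ of degree at most $t$. ∎

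**Lemma 6** *If $t\ge1600w\Lambda$, then $B_t(a)\le\mathsf P(S_a\cap K_a)+\mathrm{negl}$.*

**Proof:** Let $u$ indicate that no near rival beats $a$. For a near rival $b$, let $G_b$ indicate that no near rival preceding $b$ in the list beats $a$. Then $\sum_{b\text{ near}}z_{ab}G_b=1-u$.

For a far rival $b$, let $U_b(X)$ indicate that $b$ is the first far rival with $D_{ab}(X)<-M_b/2$. Let $U_0$ indicate that there is no such rival. Put $G_b=u\,\mathsf TU_b$. Since $U_0+\sum_{b\text{ far}}U_b=1$,
$$\Phi:=1-\sum_{b\ne a}z_{ab}G_b=u\Bigl(\mathsf TU_0+\sum_{b\text{ far}}(1-z_{ab})\,\mathsf TU_b\Bigr)\in[0,1].$$

Let $\mathcal B$ be the event that $|D_{ab}(X')-D_{ab}(X)|>M_b/2$ for some far $b$. Under $\mathsf P_p$, this difference is a sum of independent centered variables in $[-1,1]$ with total variance $2\sigma\rho(a,b)/w=2M_b^2/\Lambda^2$. As $M_b\ge\Lambda$, Bernstein's inequality shows that $\mathcal B$ has negligible probability.

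Suppose that $X\notin K_a$ and $u(X)=1$. Some far rival has $D_{ab}(X)<-M_b$, so $U_0(X')=1$ implies $\mathcal B$. For any far rival with $z_{ab}(X)=0$ we have $D_{ab}(X)\ge0$, so $U_b(X')=1$ also implies $\mathcal B$. These events are disjoint. Therefore, for every $X$,
$$\Phi(X)^2\le\Phi(X)\le[X\in K_a]+\Pr[\mathcal B\mid X].$$
By (1), $\mathsf E\,[X\in S_a]\Phi^2\le\mathsf P(S_a\cap K_a)+\mathrm{negl}$.

Lemma 5 applies to each $G_b$, with $g=1$ for near rivals. Let $f_b$ be the resulting polynomial. Then $f=\sum_bz_{ab}f_b$ is a sieve of order $t$, and
$$\Delta:=\mathsf E(1-f-\Phi)^2\le(L+1)N\sum_b\mathsf E_p(G_b-f_b)^2$$
is negligible. Since $0\le\Phi\le1$,
$$B_t(a)\le\mathsf E\,[X\in S_a](1-f)^2\le\mathsf E\,[X\in S_a]\Phi^2+2\sqrt\Delta+\Delta,$$
which proves the lemma. ∎

**Theorem 7 (main theorem)** *There is an absolute constant $C$ with the following property. For any $\mathbb X$, $A$, $\ell$, $\varepsilon$, any $\eta,\theta\in(0,1]$, and any integer*
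$$t\ge C\eta^{-2}\ln^6(NL/\theta),$$
*every classifier satisfies $\mathsf P(W_a)\le B_t(a)\le(1+\eta)\mathsf P(W_a)+\theta/N$. Consequently,*
$$Q_\varepsilon\le B_t\le\min\bigl\{B_{\rm SC},\ B_{\rm riv},\ (1+\eta)Q_\varepsilon+\theta\bigr\}.$$

**Proof:** Put $\Lambda=C_1\ln(NL/\theta)$ and $w=C_2\Lambda^5/\eta^2$, with $C_1\ge1$. Choose $C_2\ge6$ so that the coefficient $C\Lambda^{5/2}w^{-1/2}$ in Lemma 4 is at most $\eta/2$. Since $(1-\eta/2)^{-1}\le1+\eta$, Lemmas 4 and 6 give
$$B_t(a)\le(1+\eta)\mathsf P(W_a)+\mathrm{negl}\qquad\text{for } t\ge1600C_2\Lambda^6/\eta^2.$$
The constants in the negligible term do not depend on $C_1$. So this term is at most $\theta/N$ when $C_1$ is a sufficiently large absolute constant. Summing over $a$ gives $B_t\le(1+\eta)Q_\varepsilon+\theta$. The other inequalities were established in the proof of Theorem 2. ∎

The estimate holds term by term, so the sieved bound also recovers the contribution of each classifier to overfitting. The order depends on $\theta$ only through its logarithm. Taking $\theta=\eta Q_\varepsilon$ gives $B_t\le(1+2\eta)Q_\varepsilon$, and for fixed $\eta$ the order remains polylogarithmic in $NL$ whenever $Q_\varepsilon\ge\exp(-\ln^{O(1)}(NL))$.

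## 6 Limits of improvement for model sets of classifiers

**Disjoint blocks.** The first model set shows that the exponent $6$ in Theorem 7 cannot be replaced by a number below $1$. Let $m\ge2$, $n_0=m2^m$ and $\ell=k=n_0^2$. Choose $2^m$ disjoint blocks of $m$ objects each. Let $A$ consist of an error-free classifier $a_0$ and, for each block, a classifier that errs exactly on that block. Then $\ln(NL)$ is of order $m$.

**Theorem 8** *For this set and $\varepsilon=0$ we have $Q_0=1$. For all large $m$ and all $t\le m$ we have $B_t\ge1+c$.*

**Proof:** The learned classifier makes no training errors, so $Q_0=1$. The set $S_{a_0}$ contains all samples. Let $u=\prod_b(1-z_{a_0b})$. This function indicates that $X$ meets every block, and it is the indicator of $W_{a_0}$. Every sieve $f$ for $a_0$ vanishes where $u=1$, so $(1-f)^2=u+(1-f-u)^2$. Hence
$$B_t-Q_0\ge\min_f\mathsf E(1-f-u)^2.$$

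The function $1-f$ is a polynomial of degree at most $2m$. Condition on the $n_0$ variables of the blocks. The conditional mean of a product of $j$ other variables is a polynomial of degree $j$ in the sum of the block variables. So the conditional mean of $1-f$ also has degree at most $2m$. Each pattern of the block variables has probability at least $((\ell-n_0)/L)^{n_0}\ge2^{-n_0}/4$. By Jensen's inequality, $B_t-Q_0$ is at least one quarter of the Fourier weight of $u$ above degree $2m$ on the uniform cube.

Each factor of $u$ has constant Fourier coefficient $1-2^{-m}$, and its other coefficients are $\pm2^{-m}$. Consider the sets that meet exactly five blocks, each in at least $m/2$ objects. They have more than $2m$ elements, and their total weight is at least
$$\binom{2^m}5\bigl(2^{m-1}4^{-m}\bigr)^5\bigl(1-2^{-m}\bigr)^{2(2^m-5)}.$$
This tends to $e^{-2}/(2^5\,5!)>0$. ∎

**Vertex covers.** The second model set explains the additive term $\theta$.

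**Theorem 9** *Given the error matrix and $\ell$, it is NP-hard to decide whether $Q_{1/2}>0$.*

**Proof:** Take an instance of the vertex cover problem: a graph with vertex set $V$ and at least one edge, and an integer $j\ge1$. Adding isolated vertices, assume $|V|>3j+2$. The objects are the vertices, a set $Z$ of $j-1$ further objects, and one object on which no classifier errs. Put $\ell=2j$, so that $k=|V|-j$. One classifier $a$ errs exactly on $V$. For each edge $e$, a classifier $b_e$ errs exactly on $e\cup Z$.

We always have $\delta(b_e,X)\le(j+1)/k<1/2$. Also $n(a,X)\ge j$, and $\delta(a,X)\ge1/2$ exactly when $n(a,X)=j$, that is, when $X$ contains all objects outside $V$. In that case $n(b_e,X)=j-1+|e\cap X|$. Ties are resolved in favor of $a$, so $\mu X=a$ exactly when $X$ meets every edge. Thus $\binom L\ell Q_{1/2}$ is the number of vertex covers of size $j$. ∎

Hence no bound computable in quasi-polynomial time can stay within a purely multiplicative factor of $Q_\varepsilon$ on all sets, unless every problem in NP can be solved in quasi-polynomial time.

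## 7 Tight bound for threshold conjunctive rules

Conjunctions $\prod_{j=1}^d[x^j\le\vartheta^j]$ over $d$ fixed features produce at most $(L+1)^d$ error vectors. By Sauer's lemma (1972), the same holds for any family of VC-dimension at most $d$, including linear classifiers in $\mathbb R^{d-1}$. Substituting this into Theorem 7 gives the following.

**Corollary 10** *For these families, with arbitrary feature values and labels, $Q_\varepsilon\le B_t\le(1+\eta)Q_\varepsilon+\theta$ whenever $t\ge C\eta^{-2}\bigl(d\ln L+\ln(1/\theta)\bigr)^6$.*

**Alternating labels.** The gain over the bounds of section 3 is unbounded even for one feature. Let $L=2\ell$, and give $x_i$ the label $0$ for odd $i$ and $1$ for even $i$. Consider the $N=L+1$ rules $r_j(x_i)=[i\le j]$, $j=0,\dots,L$.

**Theorem 11** *Fix $\lambda>0$ and put $\varepsilon=\lambda/\sqrt\ell$. There is $c_\lambda>0$ such that, for all large $L$ and $t\ge C\ln^6L$,*
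$$B_{\rm SC}\ge B_{\rm riv}\ge c_\lambda N,\qquad B_t\le4e^{-\lambda^2/20}+1/L.$$

**Proof:** Let $a=r_{2h}$ with $0<h<\ell$. It makes exactly one error in each pair $\{x_{2i-1},x_{2i}\}$. Its protective subset is $\{x_{2h},x_{2h+1}\}$, and its prohibitive subset is empty. Put $\zeta_i=1$ if only the correct object of pair $i$ lies in $X$, $\zeta_i=-1$ if only the other object does, and $\zeta_i=0$ otherwise. Then $\ell\delta(a,X)=\sum_i\zeta_i$. Given which pairs are split, the nonzero $\zeta_i$ are independent fair signs.

The event $E=\{\zeta_h=\zeta_{h+1}=1,\ \sum_i\zeta_i\ge\lambda\sqrt\ell\}$ is contained in $S_a$, and its probability does not depend on $h$. The fraction of split pairs tends to $1/2$ in probability. By the central limit theorem, $\mathsf P(E)\to\frac1{16}\Pr[\mathcal N(0,1)\ge\lambda\sqrt2]>0$.

For a rival $b$ of even index, $D_{ab}$ is the sum of the $\zeta_i$ over an interval containing $h$ or $h+1$. Given the split pairs and $\zeta_h=\zeta_{h+1}=1$, it is positive with probability at least $1/2$. Harris's inequality gives $\mathsf P[E,\ D_{ab}>0]\ge\mathsf P(E)/2$. A rival of odd index makes all the errors of both its neighbors, one of which is not $a$, so the same estimate holds for it. Summing over $h$ gives $B_{\rm riv}\ge c_\lambda N$.

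Now define the $\zeta_i$ for the rule $r_L$. Then $\ell\delta(r_{2h},X)=2\sum_{i\le h}\zeta_i-\sum_{i\le\ell}\zeta_i$. Therefore $\ell\delta(r_j,X)\le3\max_h|\sum_{i\le h}\zeta_i|+1$ for every $j$. The maximal form of Hoeffding's inequality gives, for large $L$,
$$Q_\varepsilon\le2\exp\bigl(-(\lambda\sqrt\ell-1)^2/(18\ell)\bigr)\le2e^{-\lambda^2/20}.$$
It remains to apply Theorem 7 with $\eta=1$ and $\theta=1/L$. ∎

## 8 Conclusion

Subtracting a quadratic form from each term of the SC-bound gives a bound that is never worse than the SC-bound or its one-rival refinement. At polylogarithmic order it matches the probability of overfitting up to a factor $1+\eta$ and a polynomially small additive term, for every set of classifiers. The model sets show that at least logarithmic order is necessary, and that the additive term cannot be dropped under a standard complexity assumption.

Like the SC-bound, the sieved bound is a function of the full error matrix. The constants in Theorem 7 are large, and we do not propose orders of that size as a practical substitute for Monte Carlo estimation. The best exponent of the logarithm lies between $1$ and $6$ and remains open.
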